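# Replicate First, Code Last: Optimal Linear Encoding of Polynomial Jobs with Feedback under Independent Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pool of servers can provide *parallelism*, by running different tasks of a job, or *diversity*, by running redundant ones. For linear jobs, MDS codes realize every compromise between the two. When each task evaluates a polynomial of degree $D\ge2$, coding is expensive, and it matters that the master can see which workers have finished and reassign the rest. We determine the resulting trade-off for any number of such rounds. We assume equal-size tasks, independent stragglers, and linear encoding over a large field. The decoder is arbitrary for multilinear tasks. For general polynomials it is additive (for example, linear), and the characteristic is zero or exceeds $D$. An explicit scalar recursion bounds from below the expected number of tasks that any adaptive scheme leaves unrecovered. The bound holds at every finite size, and replication combined with Lagrange coding meets it asymptotically. The largest job that fits in $r$ rounds is asymptotically attained by coding only in the last round. With unlimited feedback and Shifted-Exponential or Pareto service times of minimum $\Delta>0$, the optimal expected time for $n$ tasks on $n$ workers is $\Delta\log^*\min\{D,n\}+O(1)$.

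## I. Introduction

A job that is spread over many servers is only as fast as the slowest server it waits for. Redundant tasks let the master ignore some stragglers, but they occupy servers that could have shared the load. Peng, Soljanin and Whiting [1] called this the diversity/parallelism trade-off. They split a job into $k$ tasks, encode these for $n$ workers with an MDS code, and look for the best $k$ under several service time and scaling models.

That analysis needs any $k$ responses to complete the job. This can be arranged for linear tasks such as matrix-vector products [2]. For tasks of degree $D$, the polynomial and Lagrange codes of [3], [4] need $D(k-1)+1$ responses. The trade-off for non-MDS codes, and for the codes of [3] in particular, is the first open direction in [1].

Nonlinearity also changes the role of feedback. For a linear job, every response to an MDS code is useful, so learning who has responded saves no responses. For a nonlinear job, an uncoded response completes a task, while a response to a long Lagrange code completes only about $1/D$ of a task. Uncoded responses are wasted when they repeat one another, and feedback lets the master avoid repeats.

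It is not obvious how to use this feedback. A Lagrange code on two tasks needs only $D+1$ responses, about half the cost per task of a long code. Short codes can overlap with each other and with replicas. Responses that are useless in one round can be completed in the next by assignments chosen for that purpose. We show that, for linear encoding and independent stragglers, none of these options gives a first-order gain over replication and one long code.

The closest earlier work is that of Yu et al. [4]. For multilinear tasks and linear encoding, they prove that the better of Lagrange coding and repetition has the smallest worst-case recovery threshold. Related worst-case bounds appear in [3] and in the study of products of codes [5], [6]. Such bounds exhibit one bad set of responses, which may be very unlikely, and they concern full recovery in one round.

Random stragglers have been considered for load allocation with Lagrange codes [7] and for approximate computing [8]. Codes for partial recovery are designed in [9], and delayed replication and relaunching are analyzed in [10], [11]. We know of no published converse for nonlinear jobs that gives the optimal performance with feedback or partial recovery under random stragglers.

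Sec. II describes the model, and Sec. III summarizes the results. Sec. IV proves the converse. Sec. V treats a fixed number of rounds and Sec. VI unlimited feedback. Sec. VII concludes.

## II. System Model and Problem Formulation

### A. Computing Jobs and Tasks

A master holds inputs $x_1,\dots,x_k$ and needs $f(x_1),\dots,f(x_k)$, where $f$ is a map between vector spaces over a field $\mathbb F$. Each evaluation is a *task*. As in [1], a task may consist of $s$ computing units (CUs), in which case $f$ acts on $s$ blocks of data separately. The task size stays fixed during the job.

### B. Encoding and Decoding Models

A worker evaluates $f$ on a linear combination of the inputs. We call the coefficients its *assignment*. We consider two models, each with an integer parameter $D\ge1$.

**Model 1 – Multilinear tasks, arbitrary decoder.** The map $f(x^1,\dots,x^D)$ is nonzero and $D$-linear. An assignment is a tuple $y=(y^1,\dots,y^D)$ of vectors in $\mathbb F^k$, and the worker returns
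$$f\Big(\sum_i y^1_ix_i^1,\ \dots,\ \sum_i y^D_ix_i^D\Big).$$
Task $i$ is *recovered* if some function of the returned values equals $f(x_i)$ for all inputs. A batch of matrix products is an example with $D=2$.

**Model 2 – General tasks, additive decoder.** Write $\nabla_uf(x)=f(x+u)-f(x)$. We assume that $\nabla_{u_1}\cdots\nabla_{u_D}f$ is not identically zero for some $u_1,\dots,u_D$. An assignment is a vector $y\in\mathbb F^k$, identified with the tuple $(y,\dots,y)$, and the worker returns $f(\sum_iy_ix_i)$. Task $i$ is *recovered* if $f(x_i)$ equals, for all inputs, a sum of functions that each depend on a single returned value. Linear decoders have this form.

A polynomial of degree $D$ fits Model 2 when the characteristic is zero or exceeds $D$. By a *degree-$D$ job* we mean such a polynomial under Model 2, or any job under Model 1, where $|\mathbb F|$ is at least the number of workers in a round. Lagrange codes are then available (Appendix A). Our converse needs no condition on the field size.

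### C. Service Times and Feedback

The job runs in $r$ rounds. In round $t$, the master gives one assignment to each of at most $n_t$ workers and cancels unfinished work at a deadline. Given the past, the workers respond independently, each with probability $p_t\in(0,1)$.

If a task has service time $Y$ and the deadline is $\tau_t$, then $p_t=\Pr\{Y\le\tau_t\}$. Thus every service time and scaling model of [1] is allowed, provided service times are drawn afresh in each round.

Assignments may depend on the earlier behavior of the workers and on private randomness, but not on the inputs. The decoder uses the responses of all rounds together.

| Symbol | Meaning |
|---|---|
| $k$ | number of tasks |
| $D$ | degree of a task |
| $r$ | number of rounds ($r=1$ means no feedback) |
| $p$, $q=1-p$ | response and straggling probabilities |
| $U$ | number of tasks not recovered after round $r$ |

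## III. Problem Statement and Summary of the Contributions

We ask how small $U$ can be made, and how many tasks can be completed with given resources. The answer depends on the *load* $\rho$ of a round, which is the number of workers per remaining task. Put
$$j^*=\lceil (D-1)/p\rceil ,$$
and note that $j^*<D/p$. Let $\varphi$ be the piecewise linear function through the points
$$(0,1),\ (1,q),\ (2,q^2),\ \dots,\ (j^*,q^{j^*}),\ (D/p,\,0),$$
with $\varphi(\rho)=0$ for $\rho\ge D/p$. Let $\Phi_p(z,n)=z\,\varphi(n/z)$ and $\Phi_p(0,n)=0$, and define
$$z_0=k,\qquad z_t=\Phi_{p_t}(z_{t-1},n_t). \tag{1}$$

Our main result, Theorem 1, says that every scheme in either model has $\mathbb E[U]\ge z_r$, and that $U$ is unlikely to fall much below $z_r$. For degree-$D$ jobs, the strategies in Table I attain $z_r$ up to lower-order terms (Theorem 2).

**Table I.** Asymptotically optimal strategy in a round, for a job of degree $D\ge2$.

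| Load | Strategy | Surviving fraction $\varphi(\rho)$ |
|---|---|---|
| $\rho\le1$ | splitting | $1-p\rho$ |
| $1<\rho\le j^*$ | balanced replication | linear interpolation of $q^j$ |
| $j^*<\rho<D/p$ | $j^*$ replicas of some tasks, one Lagrange code on the rest | $q^{j^*}\dfrac{D-p\rho}{D-pj^*}$ |
| $\rho\ge D/p$ | one Lagrange code | $0$ |

We draw three consequences for degree-$D$ jobs.

- Theorem 3 gives the largest ratio $k/n$ at which $n$ workers can finish in $r$ rounds.
- Theorem 4 gives the least number of executions per task. For $D\ge2$, each additional round strictly lowers it.
- Theorem 5 gives the optimal expected completion time of fully adaptive policies up to an additive constant. It covers Shifted-Exponential service with a positive shift, and Pareto service.

The converse rests on a quantity that we call the deficiency, which starts at $Dk$. We reveal the outcomes of a round in a chosen order. At first, each response lowers the deficiency by at most one. The assignments left unrevealed then act as plain replicas of tasks that carry at most $D$ units each. This reduces an arbitrary code to the two ingredients of Table I.

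Several tools come from elsewhere. Annihilating each response through one of its $D$ arguments is the idea behind the worst-case converses in [3], [4] and an impossibility result in secret sharing [12]. Our counting condition and use of matroid partition follow the treatment of planar rigidity by Lovász and Yemini [13]. Revealing outcomes only when needed resembles the sampling lemma of [14]. That repeated retries finish in about $\log^*n$ rounds is familiar from parallel algorithms [15], [16].

## IV. A Converse for Adaptive Schemes

### A. The Recursion

**Lemma 1.** *The function $\varphi$ is convex. Each of its linear pieces $c-\gamma\rho$, including the zero piece, satisfies $0\le c\le1$, $\gamma\ge0$, and*
$$c\le\gamma D/p,\qquad c-\gamma j\le q^j\quad(j=0,1,2,\dots). \tag{2}$$
*Hence $\Phi_p(z,n)$ is the maximum of $cz-\gamma n$ over the pieces. It is convex, nondecreasing and 1-Lipschitz in $z$.*

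*Proof.* The successive slopes are $-pq^j$ for $j<j^*$, then $-pq^{j^*}/(D-pj^*)$, then $0$. The definition of $j^*$ gives $q<D-pj^*\le1$. The first of these inequalities shows that the slopes increase. The second gives, for $j>j^*$,
$$\varphi(j)\le\max\{0,\ q^{j^*}(1-p(j-j^*))\}\le q^j .$$
Each piece lies below $\varphi$. Evaluating it at $0$, at $D/p$ and at $j$ gives $c\le1$ and (2). Finally, $c,\gamma\ge0$ because $\varphi$ is nonnegative and nonincreasing. ∎

### B. The Deficiency of a Set of Responses

An assignment with a zero component $y^l$ returns a constant, so we disregard it. We call every other tuple a *point*, and identify a response with its point. Task $i$ corresponds to the point $\mathbf e_i=(e_i,\dots,e_i)$, where $e_i$ is the $i$-th unit vector.

A *box* is a product $V=V^1\times\cdots\times V^D$ of subspaces of $\mathbb F^k$, so $\dim V=\sum_l\dim V^l$. A box is *proper* if it contains a point. For a finite set $I$ of points, put
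$$\sigma_I(V)=\dim V-|I\cap V| .$$
Dimension is modular and $V+K$ contains $V\cup K$. Therefore any two boxes satisfy
$$\sigma_I(V+K)+\sigma_I(V\cap K)\le\sigma_I(V)+\sigma_I(K). \tag{3}$$

Call $I$ *sparse* if $\sigma_I(V)\ge D-1$ for every proper box $V$. Then $\sigma_I\ge0$ on all boxes, and all subsets of $I$ are sparse. A proper box with $\sigma_I(V)=D-1$ is *$I$-tight*. We say that $I$ *covers* the points that lie in $I$-tight boxes. For sparse $I$ we use three facts.

- **(F1)** The box spanned by a member of $I$ is $I$-tight and contains no other member of $I$.
- **(F2)** If $I'\supseteq I$ is sparse, every $I$-tight box is $I'$-tight.
- **(F3)** If $K$ is $I$-tight and $V\cap K$ is proper, then $\sigma_I(V+K)\le\sigma_I(V)$. If $V$ is also $I$-tight, so is $V\cap K$.

The first two follow from the definitions. The third follows from (3), since both terms on its left are at least $D-1$.

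A *state* for a set of responses is a pair $(I,A)$ of disjoint sets of points such that $A\subseteq\{\mathbf e_1,\dots,\mathbf e_k\}$, the union $I\cup A$ is sparse, and $I$ covers every response. Its *deficiency* is
$$\delta(I,A)=\min\{\sigma_I(V):\ V\supseteq A\}.$$

Before the first round, $(\emptyset,\{\mathbf e_1,\dots,\mathbf e_k\})$ is a state. Indeed, a proper box containing $d$ of the $\mathbf e_i$ has dimension at least $D\max\{d,1\}\ge d+D-1$. The deficiency of this state is $Dk$.

**Lemma 2.** *If $(I,A)$ is a state for a set of responses, then these responses recover no task in $A$. At least $\delta(I,A)/D$ tasks are unrecovered.*

*Proof.* The box spanned by $A$ shows that $\delta(I,A)\le D|A|$, so the second claim follows from the first.

Fix $\mathbf e_i\in A$. Let $E$ consist of $I$ and $D$ copies of $\mathbf e_i$. If a nonempty $E'\subseteq E$ spans the box $V$, then sparsity of $I\cup\{\mathbf e_i\}$ gives
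$$|E'|\le|(I\cup\{\mathbf e_i\})\cap V|+D-1\le\dim V .$$
By the matroid partition theorem (Appendix B), $E$ splits into parts $E_1,\dots,E_D$ such that the $l$-th components of the members of $E_l$ are linearly independent. Each part must contain exactly one copy of $\mathbf e_i$. Let $I_l$ be the rest of $E_l$. There is a linear functional $\pi_l$ on $\mathbb F^k$ with $\pi_l(e_i)=1$ that vanishes on the $l$-th components of $I_l$.

Let $y$ be a response, and let $K$ be an $I$-tight box containing it. Then
$$\sum_l|I_l\cap K|=\sum_l\dim K^l-(D-1),\qquad |I_l\cap K|\le\dim K^l .$$
So $|I_l\cap K|=\dim K^l$ for some $l$. For this $l$, the functional $\pi_l$ vanishes on $K^l$. We conclude that
$$\text{every response } y \text{ has } \pi_l(y^l)=0 \text{ for some } l. \tag{4}$$

In Model 1, choose $u_1,\dots,u_D$ with $f(u_1,\dots,u_D)\ne0$. Take the inputs $x_m=(\pi_1(e_m)u_1,\dots,\pi_D(e_m)u_D)$ for $m=1,\dots,k$. By (4) every returned value is zero, just as for the all-zero inputs. But $f(x_i)\ne0$, so task $i$ is not recovered.

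In Model 2, choose $u_1,\dots,u_D$ as in the model. Translating the whole input by $h_l=(\pi_l(e_1)u_l,\dots,\pi_l(e_k)u_l)$ moves $x_i$ by $u_l$ and moves the coded input of $y$ by $\pi_l(y)u_l$. By (4), the product $\nabla_{h_1}\cdots\nabla_{h_D}$ of commuting operators annihilates every term of an additive decoder. It does not annihilate $f(x_i)$, so task $i$ is not recovered. ∎

### C. The Effect of New Responses

Let $(I,A)$ be a state and put $J=I\cup A$. Call a point *passive* if it lies in a $J$-tight box that contains at most one member of $A$. Otherwise call it *active*.

**Lemma 3.** *If an active point $y$ is added to the responses, there is a new state with deficiency at least $\delta(I,A)-1$.*

*Proof.* Members of $J$ are passive by (F1), so $y\notin J$. Put $I'=I\cup\{y\}$. Once $I'$ is known to be sparse, it covers $y$ and the old responses by (F1) and (F2).

Suppose first that $y$ lies in no $J$-tight box. Then $J\cup\{y\}$ is sparse, so $(I',A)$ is a state. The claim follows from $\sigma_{I'}\ge\sigma_I-1$.

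Otherwise, by (F3), there is a smallest $J$-tight box $K$ containing $y$. Since $y$ is active, $K$ contains distinct $a,a'\in A$. Put $A'=A\setminus\{a\}$ and $J'=I'\cup A'$.

We have $\sigma_{J'}\ge\sigma_J-1$, with equality only on boxes that contain $y$ but not $a$. Such a box does not contain $K$, so it is not $J$-tight. Hence $J'$ is sparse and $(I',A')$ is a state. Also $K$ is $J'$-tight, because it contains both $y$ and $a$.

Let $V\supseteq A'$ be a box. Then $V\cap K$ contains $a'$ and is proper. The box $V+K$ contains $A$ and $y$. By (F3),
$$\sigma_{J'}(V)\ge\sigma_{J'}(V+K)=\sigma_J(V+K)=\sigma_I(V+K)-|A|\ge\delta(I,A)-|A| .$$
Therefore $\sigma_{I'}(V)=\sigma_{J'}(V)+|A'|\ge\delta(I,A)-1$. ∎

We will account for passive responses by moving members of $A$ into $I$. The next lemma bounds the effect of such moves.

**Lemma 4.** *There are weights $w_a\in[0,D]$, $a\in A$, with sum $\delta(I,A)$, such that every $A'\subseteq A$ satisfies*
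$$\delta(J\setminus A',A')\ge\sum_{a\in A'}w_a .$$

*Proof.* Define
$$g(A')=\delta(J\setminus A',A')=|A'|+\min_{V\supseteq A'}\sigma_J(V).$$
This function is nondecreasing, $g(\emptyset)=0$, and $g(\{a\})\le D$ by (F1). Applying (3) to minimizing boxes for two subsets shows that $g$ is submodular.

Order $A$, and let $w_a$ be the increase in $g$ when $a$ is added to the set of its predecessors. These weights sum to $g(A)=\delta(I,A)$. By submodularity, adding $a$ to any subset of its predecessors increases $g$ by at least $w_a$. This gives both $w_a\le g(\{a\})\le D$ and the stated inequality. ∎

### D. The Lower Bound

**Theorem 1.** *In Model 1 or Model 2, over any field, every $r$-round scheme satisfies*
$$\mathbb E[U]\ge z_r,\qquad \Pr\{U\le z_r-\lambda\}\le\exp\Big(-\frac{2\lambda^2}{n_1+\dots+n_r}\Big)\quad(\lambda>0),$$
*where $z_r$ is given by (1). The first bound also holds if the number of workers in round $t$ is chosen from the past and only its mean is at most $n_t$.*

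*Proof.* We maintain a state along with the scheme. Let $Z_t$ be its deficiency after round $t$, divided by $D$. Then $Z_0=k$, and $U\ge Z_r$ by Lemma 2.

Fix a round $t$ and write $p=p_t$. Choose a piece $c-\gamma\rho$ of $\varphi$ with $z_t=cz_{t-1}-\gamma n_t$. This choice is deterministic. Condition on the past and on the $N_t$ assignments of the round. We reveal their outcomes in two stages.

*Stage 1.* While some unrevealed assignment is active for the current state, reveal whether the first such assignment responds. If it does, update the state by Lemma 3. Suppose that $L$ assignments are revealed in this way and $H$ of them respond. The resulting state $(I,A)$ satisfies
$$\delta(I,A)\ge DZ_{t-1}-H. \tag{5}$$

*Stage 2.* Put $J=I\cup A$. Every unrevealed assignment is now passive. For each one, fix a $J$-tight box that witnesses this. If the box contains a member of $A$, attach the assignment to that member. Let $j_a$ be the number of assignments attached to $a$, so that $\sum_aj_a\le N_t-L$.

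Let $\xi_a=1$ if no assignment attached to $a$ responds, and $\xi_a=0$ otherwise. Stage 1 used only revealed outcomes. So, given Stage 1, the $\xi_a$ are independent with means $q^{j_a}$.

Put $A'=\{a:\xi_a=1\}$. We claim that $(J\setminus A',A')$ is a state for all responses so far. Earlier responses remain covered by (F2). The witnessing box of a Stage 2 response contains no member of $A'$, so it is $(J\setminus A')$-tight. This proves the claim, and we take this pair as the new state. Lemma 4 gives
$$Z_t\ge\sum_{a\in A}\frac{w_a}{D}\,\xi_a .$$

By (2), the bound $w_a\le D$, and (5), the conditional mean of the right side satisfies
$$
\begin{aligned}
\sum_a\frac{w_a}{D}q^{j_a}
&\ge\sum_a\frac{w_a}{D}(c-\gamma j_a)
\ \ge\ \frac cD\,\delta(I,A)-\gamma(N_t-L)\\
&\ge cZ_{t-1}-\gamma N_t+\frac cD(pL-H).
\end{aligned}
$$
The last step uses $\gamma\ge cp/D$. Subtracting $z_t=cz_{t-1}-\gamma n_t$, we obtain
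$$Z_t-z_t\ge c\,(Z_{t-1}-z_{t-1})+\gamma\,(n_t-N_t)+M_t, \tag{6}$$
where
$$M_t=\frac cD(pL-H)+\sum_a\frac{w_a}{D}\big(\xi_a-q^{j_a}\big).$$

The variable $M_t$ is a sum of at most $N_t$ martingale differences. There is one for each assignment revealed in Stage 1, and one for each $a$ with $j_a\ge1$. Given its past, each difference lies in an interval of length at most $1$.

The coefficient $c$ of each round is a constant in $[0,1]$. Iterating (6) therefore gives
$$U\ge Z_r\ge z_r+\sum_{t=1}^r\theta_t\big[\gamma_t(n_t-N_t)+M_t\big]$$
with constants $\theta_t\in[0,1]$ and $\gamma_t\ge0$. Taking expectations proves the first bound. If $N_t\le n_t$ always, drop the terms $\gamma_t(n_t-N_t)$ and apply the Azuma–Hoeffding inequality (Appendix C) to get the second. ∎

## V. A Fixed Number of Rounds

### A. A Matching Scheme

*Balanced replication* at load $\rho$ uses all workers and gives each task $\lfloor\rho\rfloor$ or $\lfloor\rho\rfloor+1$ of them. For $\rho\le j^*$, the expected surviving fraction is exactly $\varphi(\rho)$. So Theorem 1 can be tight at finite size.

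**Corollary 1.** *In one round with $n\le j^*k$ workers, balanced replication minimizes $\mathbb E[U]$ among all schemes in Model 1 or Model 2.*

For other loads, and for several rounds, the bound is tight up to fluctuations.

**Theorem 2.** *Consider a degree-$D$ job. Let $n=\max_tn_t$ and $\lambda>0$. There is a scheme for which, with probability at least $1-2re^{-2\lambda^2/n}$,*
$$U\le z_r+r(2\lambda+2).$$
*On the same event, $U=0$ if $p_rn_r/D\ge z_{r-1}+r(2\lambda+2)$.*

*Proof.* Suppose a round has $N$ workers, response probability $p$, and $R\ge1$ remaining tasks. Put $\rho=N/R$ and use one of three rules.

1. If $\rho\le j^*$, use balanced replication.
2. If $pN\ge D(R+\lambda)$, use one Lagrange code on all $R$ tasks.
3. Otherwise, let $d=R$ if $\rho\ge D/p$, and let $d$ solve $j^*(R-d)+Dd/p=N$ if $\rho<D/p$. Replicate $\lfloor R-d\rfloor$ tasks $j^*$ times each. Give all other workers a Lagrange code on $\max\{0,\lfloor d-\lambda\rfloor\}$ further tasks.

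Under rule 3, we have $\Phi_p(R,N)=(R-d)q^{j^*}$. The code has at least $Dd/p$ workers, and fewer than $\lambda+2$ tasks are in neither group.

Under rules 2 and 3, the expected number of responses to a nonempty code exceeds the number it needs by at least $\lambda$. By Hoeffding's inequality, the code fails with probability at most $e^{-2\lambda^2/n}$. The same bound holds for the event that the number of surviving replicated tasks exceeds its mean by $\lambda$.

Outside these two events, at most $\Phi_p(R,N)+2\lambda+2$ tasks remain. Since $\Phi_p$ is nondecreasing and 1-Lipschitz in its first argument, at most $z_t+t(2\lambda+2)$ tasks remain after round $t$. Under the final hypothesis, round $r$ uses rule 2 unless the job is already complete. ∎

### B. A Fixed Number of Workers

We now let the same $n$ workers serve in every round, as in [1]. The ratio $k/n$ measures parallelism, since a larger $k$ means smaller tasks for a given job.

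**Theorem 3.** *Consider a job of fixed degree $D\ge2$ and a fixed number $r$ of rounds, with $n_t=n$ and $p_t=p$. Define*
$$\kappa_1=\frac pD,\qquad \kappa_{t+1}=\min_{j=0,1,2,\dots}\frac{p+\kappa_tq^{-j}}{1+pj}. \tag{7}$$
*Let $n\to\infty$ and $k/n\to\kappa$. If $\kappa<\kappa_r$, some scheme completes the job with probability tending to one. If $\kappa>\kappa_r$, every scheme completes it with probability exponentially small in $n$.*

*Proof.* Let $G(\kappa)=\Phi_p(\kappa,1)$. It vanishes on $[0,p/D]$. Beyond $p/D$ it is positive and convex, hence strictly increasing. By homogeneity, $z_t/n$ tends to the $t$-th iterate $G^t(\kappa)$.

On $[0,j^*]$, the function $\varphi$ is the maximum over $j\ge0$ of the lines $q^j(1-p(\rho-j))$. Hence
$$G(\kappa)=\max_{j\ge0}\,q^j\big[(1+pj)\kappa-p\big]\qquad(\kappa\ge1/j^*).$$
Moreover,
$$G(1/j^*)=\frac{q^{j^*}}{j^*}\le\frac{p\,e^{-(D-1)}}{D-1}<\frac pD .$$
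So for $v\ge p/D$, the solution of $G(\kappa)=v$ exceeds $1/j^*$ and equals $\min_j(p+vq^{-j})/(1+pj)$. It is also at least $v$. By induction, $G(\kappa_{t+1})=\kappa_t$ for all $t$.

If $\kappa>\kappa_r$, then $G^r(\kappa)>0$, and we apply Theorem 1 with $\lambda=z_r$. If $\kappa<\kappa_r$, then $G^{r-1}(\kappa)<p/D$, and we apply Theorem 2 with $\lambda=n^{2/3}$. ∎

*Remark.* The proof shows that $\kappa_t>1/j^*$ for $t\ge2$. Near the limit $\kappa_r$, the first $r-1$ rounds therefore run at loads below $j^*$, and only the last round is coded. If $p\ge D/(D+1)$, those rounds use plain splitting and $\kappa_r=p\,(r-1+1/D)$. For $D=1$, recursion (1) gives the limit $\kappa_r=rp$.

*Numerical Analysis.* Take the Bi-Modal model of [1] with server-dependent scaling. A task of $s$ CUs takes time $s$ with probability $p$ and time $sB$ otherwise. We set each deadline to $s$ and ignore integrality. A job of $m$ CUs then needs time $(r/\kappa_r)(m/n)$. Splitting it once and waiting for all stragglers needs $B\,m/n$. Table II evaluates the factor $r/\kappa_r$.

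**Table II.** Normalized completion time $r/\kappa_r$ for $p=1/2$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $D=1$ | 2 | 2 | 2 | 2 |
| $D=2$ | 4 | 3 | 2.57 | 2.40 |
| $D=8$ | 16 | 5.33 | 3.60 | 3 |
| $D=100$ | 200 | 10.61 | 5.13 | 3.69 |

Abandoning stragglers beats waiting for them when $B$ exceeds the entry. The first row is the condition $B>1/p$ found in [1], and feedback does not change it. For $D=100$, one opportunity to reassign work reduces the time by a factor of almost 19.

### C. A Fixed Budget of Executions

The master may instead pay for each execution and choose how many workers to use in each round.

**Theorem 4.** *Consider a degree-$D$ job with $D$, $r$ and $p_t=p$ fixed, and let $k\to\infty$. Among schemes that complete the job with probability tending to one, the least limiting expected number of executions per task is $v_r$, where*
$$v_1=\frac Dp,\qquad v_{t+1}=\min_{j=0,1,2,\dots}\big(j+q^jv_t\big).$$

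*Proof.* Let $n_t$ be the expected number of workers in round $t$. For $v\ge0$, the function $\rho+v\varphi(\rho)$ is minimized at a vertex of $\varphi$. Put $v_0=(D/p)q^{-j^*}$, and note that $v_t\le D/p$ for $t\ge1$. Checking the vertices gives $\rho+v_t\varphi(\rho)\ge v_{t+1}$ for all $t\ge0$. Hence
$$n_t+v_{r-t}\,z_t\ge v_{r-t+1}\,z_{t-1}.$$
Summing over $t$ gives $\sum_tn_t\ge v_rk-v_0z_r$. By Theorem 1, $z_r\le\mathbb E[U]=o(k)$. This proves the lower bound.

To attain it, in round $t<r$ give each remaining task the number of replicas $j$ that minimizes $j+q^jv_{r-t}$. In round $r$, encode the $R$ remaining tasks with a Lagrange code on $\lceil D(R+k^{2/3})/p\rceil$ workers. The expected number of executions is $v_rk+o(k)$, and the code fails with vanishing probability. ∎

*Remark.* For $D=1$ we have $v_r=1/p$ for every $r$. For $D\ge2$, the sequence $v_r$ decreases strictly to $1/p$. As $p\to0$, the number of responses per task, $pv_r$, tends to
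$$D,\qquad 1+\ln D,\qquad 1+\ln(1+\ln D),\ \dots$$
for $r=1,2,3,\dots$

## VI. Unlimited Feedback

We now drop the restriction to rounds. As in [1], there are $n$ workers and the job has $n$ CUs. Each CU is a task. A worker runs one assignment at a time, and executions have i.i.d. service times distributed as $X$, as under additive scaling. The master sees each completion immediately. It may cancel and assign work at any moment, and cancelled work is lost. Let $T$ be the first time at which all tasks are recovered.

We assume that there are constants $\Delta,\beta>0$ and $q\in(0,1)$ such that
$$X\ge\Delta,\qquad \Pr\{X>a+\Delta\}\ge q\Pr\{X>a\},\qquad \Pr\{X\le\Delta+\eta\}\ge\beta\eta \tag{8}$$
for all $a\ge0$ and $0<\eta\le1$. The Shifted-Exponential law with shift $\Delta$ and exponential mean $W>0$ satisfies (8) with $q=e^{-\Delta/W}$. The Pareto law with scale $\Delta$ and tail index $\alpha$ satisfies it with $q=2^{-\alpha}$.

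Recall that $\log^*x$ is the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$. Using a larger fixed base, or replacing $x$ by a fixed multiple or power, changes it by $O(1)$.

**Theorem 5.** *Assume (8). For a degree-$D$ job, the infimum of $\mathbb E[T]$ over all policies is*
$$\Delta\log^*\min\{D,n\}+O(1).$$
*It is $\Delta\log^*n+O(1)$ if every task must be executed uncoded, or under Model 2 if $f$ fits that model for every $D$. The $O(1)$ terms depend only on $\Delta$, $\beta$ and $q$.*

*Proof. Lower bound.* The last two cases follow from the bound for $D=n$, since an uncoded policy also computes an $n$-linear function. The argument below uses only Theorem 1, so it needs no condition on the field size.

Divide time into windows $((t-1)\Delta,t\Delta]$. An execution that finishes in a window was running at its start, and at most $n$ executions are running then. By (8), given the past, their service times expire within the window independently, each with probability at most $p=1-q$.

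Count such an execution as a response even if it is cancelled. Using independent coins, count further running executions as responses so that each probability is exactly $p$. The coins and the cancelled executions reveal nothing about the residual times of executions that continue. The windows are therefore rounds in the sense of Sec. II-C, and the extra responses can only lower $U$. Theorem 1 gives
$$\Pr\{T\le r\Delta\}\le\exp\big(-2z_r^2/(rn)\big). \tag{9}$$

Put $\rho_t=n/z_t$, so $\rho_0=1$. If $\rho_{t-1}\le D-1$, then $\rho_{t-1}\le j^*$. Convexity of $q^\rho$ then gives $\varphi(\rho_{t-1})\ge q^{\rho_{t-1}}$, and so
$$\rho_t=\rho_{t-1}/\varphi(\rho_{t-1})\le(2/q)^{\rho_{t-1}} .$$

We may assume $D\ge2$. Define $C_0=1$ and $C_t=(2/q)^{C_{t-1}}$. Let $r$ be the largest integer with $C_r\le\min\{D-1,n^{1/4}\}$. Then $r\ge\log^*\min\{D,n\}-O(1)$, and we may assume $r\ge1$. By induction $\rho_r\le C_r$, so $z_r\ge n^{3/4}$. The right side of (9) is then at most $r/(2\sqrt n)$. Since $r\le C_r\le n^{1/4}$,
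$$\mathbb E[T]\ge r\Delta\Big(1-\frac{r}{2\sqrt n}\Big)\ge\Delta\big(r-\tfrac12\big).$$

*Upper bound.* We use synchronous rounds. With $R$ tasks remaining, the load is $\rho=n/R$. It starts at $1$, never decreases, and is at most $n$ until the job is complete. Put $\Lambda=8D/\beta$ for a degree-$D$ job, and $\Lambda=\infty$ in the other two cases.

While $\rho<\Lambda$, give each remaining task $\lfloor\rho\rfloor\ge\rho/2$ replicas, with deadline $\Delta+\rho^{-1/2}$. By (8), each task survives the round with probability at most $e^{-\beta\sqrt\rho/2}$.

Choose $b_0\ge2$, depending only on $\beta$, such that $e^{\beta\sqrt b/4}\ge16^{b^{1/4}}$ for all $b\ge b_0$. Each round multiplies the expected number of remaining tasks by at most $e^{-\beta/2}$. So the expected number of these rounds with load below $b_0$ is $O(1)$.

Define $b_{i+1}=16^{b_i^{1/4}}$. The numbers $b_i^{1/4}$ form a tower with base 2. Suppose a round starts at load $\rho\in[b_i,b_{i+1})$. By Markov's inequality, it ends at load at least $\rho e^{\beta\sqrt\rho/4}\ge b_{i+1}$, except with probability at most $e^{-\beta\sqrt\rho/4}\le1/b_i$. The expected time spent replicating at loads in this interval is therefore at most
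$$\frac{\Delta+b_i^{-1/2}}{1-1/b_i}=\Delta+O\big(b_i^{-1/2}\big).$$
At most $\log^*\min\{\Lambda,n\}+1$ intervals are involved, and $\sum_ib_i^{-1/2}$ converges. The replication phase thus takes expected time at most $\Delta\log^*\min\{\Lambda,n\}+O(1)$.

If tasks remain when $\rho\ge\Lambda$, run a Lagrange code on all $n$ workers with deadline $\Delta+1$, and repeat until it succeeds. The number of responses is binomial with mean at least $\beta n\ge8DR$. By Chebyshev's inequality, it is at least $DR$ with probability at least $1/2$. This phase adds expected time at most $2(\Delta+1)$. ∎

*Remark.* Under (8), the leading term depends on the minimum service time and not on the tail. The theorem also compares coding with adaptive replication. For a linear job, coding saves time $\Delta\log^*n+O(1)$. Once $D\ge\log n$, it saves only $O(1)$.

## VII. Conclusions and Future Directions

For linearly encoded polynomial jobs with equal-size tasks and independent stragglers, the diversity/parallelism trade-off with feedback is governed by recursion (1). When $D\ge2$, the best strategy moves from splitting to replication to coding as the remaining work shrinks. Coding begins only at $\lceil(D-1)/p\rceil$ workers per remaining task. Three questions remain open.

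*1) Task sizes that change between rounds.* A master could split the remaining work more finely in later rounds, or give a worker several differently coded CUs. Several evaluations would then be lost together. Our proof reveals evaluations one at a time and does not cover this case.

*2) Aggregated jobs.* In gradient computation, and in a matrix product split along its inner dimension, only $\sum_if(x_i)$ is needed. Our schemes apply to such jobs, but the converse does not.

*3) Other encoding models.* Our converse concerns exact recovery from scalar linear combinations of the inputs. It does not address approximate recovery, or encoders that use the internal structure of a task. Over small fields the converse still holds, but long Lagrange codes are unavailable and the true limit may be worse.

## Appendix: Mathematical Background

### A. Lagrange Codes [4]

To encode $d$ inputs, take the polynomial $P$ of degree at most $d-1$ that assumes these values at $d$ distinct field elements. Give the workers the values of $P$ at distinct field elements. If $f$ is a polynomial of degree at most $D$, then $f\circ P$ has degree at most $D(d-1)$. Any $D(d-1)+1$ responses determine it by interpolation, and so recover all $d$ tasks linearly.

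### B. Matroid Partition [17]

Let $r_1,\dots,r_D$ be the rank functions of matroids on a finite set $E$. Then $E$ can be partitioned into sets $E_1,\dots,E_D$, with $E_l$ independent in the $l$-th matroid, if and only if $|E'|\le\sum_lr_l(E')$ for every $E'\subseteq E$. In Lemma 2, $r_l$ is the rank of the $l$-th components.

### C. The Azuma–Hoeffding Inequality [18]

Let $M$ be a sum of $N$ martingale differences, each of which lies, given its past, in an interval of length at most $1$. Then $\Pr\{M\le-\lambda\}$ and $\Pr\{M\ge\lambda\}$ are each at most $e^{-2\lambda^2/N}$. A sum with a random number of terms, at most $N$, is covered by padding it with zeros.
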